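# Exact Minimum Energy for Two Families of Distortion-Noise Profiles on the Gaussian Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L\ge2$ Gaussian sources with common correlation $\rho\in(0,1)$, separately encoded and sent over a Gaussian multiple access channel. Bandwidth is unlimited, there is no feedback, and the transmitters do not know the noise level. A distortion-noise profile bounds the error covariance at every noise level. We bound the total energy of every profile from below and attain the bounds in two cases. For all $L$ and $\rho$, they are attained by an infinite-dimensional family of matrix-valued profiles, including some whose fidelities asymptotically follow a square law. For $L=2$ and $\rho\ge1/7$, and for any $L$ when $\rho$ is close enough to one, they are attained by inclined step profiles with distortions below a positive threshold. In that range we obtain the energy-distortion function of the channel in closed form.

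*Index Terms*: Distortion-noise profile, energy-distortion tradeoff, multiple access channel, correlated sources, joint source-channel coding.

## I. Introduction

Sensors that observe correlated quantities can save energy in two ways. They can compress their observations to remove redundancy, or they can keep the redundancy so that their signals add coherently. The two aims conflict, and separate source and channel coding is generally suboptimal. The problem is harder still when the noise level is unknown.

For one transmitter, Köken and Tuncel [1] modeled this uncertainty by a distortion-noise profile, which prescribes a distortion at each noise level. Baniasadi and Tuncel [2] tightened the energy bounds for the square-law profile and proposed the multiple access channel (MAC) as the next case to study. Later single-user work includes [3], [4].

On the MAC, even the case of a known noise variance $N$ is difficult. Jain *et al.* [5] and Jiang *et al.* [6] gave lower and upper bounds that do not meet. Known optimality results for uncoded transmission [7], [8] concern matched bandwidth.

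We prove two exact results.

1. For two unit-variance sources with $1/7\le\rho<1$, there is $D_0>0$ such that the least total energy for all distortions $D_1,D_2\le D_0$ is
$$
N\left[\log\frac{1-\rho^2}{D_1D_2}-\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}\right].\tag{1}
$$
This is an equality at positive distortion. The same energy also makes the fidelities grow linearly as the channel improves. Theorem 3 includes $L$ sufficiently correlated sources.

2. For every $L\ge2$ and $0<\rho<1$, Theorem 2 gives the minimum energy of an infinite-dimensional family of matrix-valued profiles, each specified by a minimization in two variables.

Both results rest on the common variable that makes the sources conditionally independent. Concavity of mutual information turns this variable into a converse, and suitably chosen polynomial codes meet that converse. For (1), each transmitter linearizes a polynomial around its quantized source. The polynomial that meets the converse also makes the reconstruction errors uncorrelated, which removes the rate loss of distributed quantization.

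Section II sets up the problem and Section III reviews earlier bounds and tools. Section IV contains the results and their proofs, and Section V lists what remains open.

## II. Notation and Preliminaries

Let $X_l=\sqrt\rho\,S+\sqrt{1-\rho}\,S_l$ for $l=1,\dots,L$, where $S,S_1,\dots,S_L$ are independent standard Gaussian vectors in $\mathbb R^n$. The $n\times L$ matrix $X=(X_1,\dots,X_L)$ has i.i.d. rows. Their covariance $\Sigma$ has unit diagonal and off-diagonal entries $\rho$. Encoder $l$ maps $X_l$ to $U_l\in\mathbb R^m$, and the receiver observes
$$
Y=U_1+\dots+U_L+\sqrt N\,W .
$$
Here and below, $W$ and $W'$ are standard Gaussian and independent of everything else. Only the receiver knows $N$. The error covariance of an estimate $\hat X$ is $\frac1n\mathbb E(X-\hat X)^T(X-\hat X)$.

A *profile* is a measurable matrix function with $0\prec\mathcal D(N)\preceq\Sigma$. Following [1], [2], we call $Q=1/N$ the quality and $\mathcal F(Q)=\mathcal D(1/Q)^{-1}$ the fidelity.

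**Definition 1.** The pair $(\mathcal D,E)$ is *achievable* if, for every $\epsilon>0$, there are $n$, $m$, encoders with $\frac1n\sum_l\mathbb E|U_l|^2\le E+\epsilon$, and for each $N>0$ a decoder with error covariance $\preceq\mathcal D(N)+\epsilon\mathbf I$. The infimum of achievable $E$ is $E_{\min}(\mathcal D)$.

The *energy-distortion function* $E_N(D_1,\dots,D_L)$ is defined in the same way, but with one value of $N$ and with only the diagonal error entries constrained, by $D_1,\dots,D_L$.

Logarithms are natural. We use the convex function $\delta(x)=-x-\log(1-x)$, $x<1$, and the constants
$$
s=\frac{L\rho}{1-\rho},\qquad r=\frac{s}{1+s},\qquad \gamma=\delta(r)=\log(1+s)-r .
$$
For a matrix $0\preceq q\prec\mathbf I$, put
$$
\Delta(q)=\sum_{p\ge2}\frac{\operatorname{tr}q^p}{p}
=\sup_{h\succeq0}\big[\log\det(\mathbf I+h)-\operatorname{tr}h(\mathbf I-q)\big].\tag{2}
$$
The supremum is attained at $\mathbf I+h=(\mathbf I-q)^{-1}$. We identify an error covariance $D$ with $q=\mathbf I-\Sigma^{-1/2}D\Sigma^{-1/2}$ and write
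$$
C(D)=\Delta(q)=\log\frac{\det\Sigma}{\det D}+\operatorname{tr}(\Sigma^{-1}D)-L .
$$
For a random vector $U$, let $\|U\|^2=\mathbb E|U|^2$, $\operatorname{mmse}(U|Y)=\|U-\mathbb E[U|Y]\|^2$ and $J(U)=2I(U;U+W)$.

## III. Previous Work

### A. Bounds for a Known Noise Level

Let $L=2$, $N=1$ and $D_1=D_2\to0$. Measure energy by its saving relative to $\log\frac{1-\rho^2}{D_1D_2}$, which is the limiting cost of separation. The earlier approaches then give the following values.

- An uncoded layer followed by digital coding, in the spirit of [6], saves $\max_x[\log(1+(1+\rho)x)-x]=\log(1+\rho)-\frac\rho{1+\rho}$. This never exceeds $0.2$.
- The cut-set argument [5], [6] limits the saving to $-\log(1-\rho^2)$.
- Conditioning on $S$, an idea of Lapidoth and Wigger [9] developed in [10], limits it to $\frac12\log\frac{1+\rho}{1-\rho}$.

The gap between the scheme and these converses is unbounded as $\rho\to1$.

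### B. Mutual Information in Gaussian Noise

We use $J(U)\le\|U\|^2$ and the I-MMSE relation $\frac{d}{dt}J(\sqrt t\,U)=\operatorname{mmse}(U|\sqrt t\,U+W)$ [11]. We also need the continuity bound
$$
J(U)-J(U')\le2\|U'\|\,\|U-U'\|+\|U-U'\|^2.\tag{3}
$$
To see it, observe $U'$ and $U-U'$ in independent noises of variances $1-\theta$ and $\theta$, and add the observations. Data processing gives $J(U)\le J(U')+\frac\theta{1-\theta}\|U'\|^2+\frac1\theta\|U-U'\|^2$. Now optimize over $\theta$.

Payaró and Palomar [12] showed that $\Phi(t,t')=J\big((\sqrt t\,U,\sqrt{t'}\,U')\big)$ is jointly concave; see also [13, Lemma 2.3]. By (3), the bounded case implies the square-integrable case. We use this fact in tangent form.

**Lemma 1.** For jointly distributed square-integrable $U,U'$ and $Y'=U'+W'$,
$$
J(U)\le J(U')-\operatorname{mmse}(U'|Y')+\operatorname{mmse}(U|Y').
$$

*Proof.* Let $Y'_t=tU'+B_t$, where $B$ is an independent Brownian motion. Concavity and I-MMSE give
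$$
\Phi(1,0)-\Phi(0,1)\le\frac{\Phi(\theta,1-\theta)-\Phi(0,1)}\theta\le\operatorname{mmse}(U|Y'_{1-\theta})-\operatorname{mmse}(U'|Y'_1).
$$
Since $Y'_t$ is sufficient for the path up to time $t$, martingale convergence lets us take $\theta\to0$. ∎

### C. Tensor Observations

Let $G$ be a random $n\times k$ matrix. Given finitely many tensors $\tau_j\in(\mathbb R^k)^{\otimes p_j}$ with $p_j\ge1$, put
$$
U(G)=\big(n^{-(p_j-1)/2}G^{\otimes p_j}\tau_j\big)_j,\qquad \Xi(q)=\sum_j\langle\tau_j,q^{\otimes p_j}\tau_j\rangle .
$$
Then $\langle U(G),U(G')\rangle=n\,\Xi(G^TG'/n)$.

Suppose that all $p_j$ are equal and that the rows of $G$ are i.i.d. copies of a bounded vector $g$ with $\mathbb Egg^T=\mathbf I$. Written in terms of mutual information, the theorem of Chen, Mourrat and Xia [13, Theorem 1.1] states that
$$
\lim_{n\to\infty}\frac{J(U(G))}n=\inf_{0\preceq q\preceq\mathbf I}\ \sup_{h\succeq0}\big[J(\sqrt h\,g)-\operatorname{tr}h(\mathbf I-q)+\Xi(\mathbf I)-\Xi(q)\big].\tag{4}
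$$
We need its Gaussian version with mixed degrees.

**Lemma 2.** If $G$ has i.i.d. standard Gaussian entries, then
$$
\lim_{n\to\infty}\frac{J(U(G))}n=\min_{0\preceq q\prec\mathbf I}\big[\Delta(q)+\Xi(\mathbf I)-\Xi(q)\big].\tag{5}
$$

*Proof.* For "$\le$", apply Lemma 1 with $U'=G\sqrt h$ and $\mathbf I+h=(\mathbf I-q)^{-1}$. Then $J(U')-\operatorname{mmse}(U'|Y')=n\Delta(q)$. If $G'$ is a conditionally independent copy of $G$ given $Y'$, then $G^TG'/n\to q$ in all moments. Hence $\operatorname{mmse}(U|Y')/n\to\Xi(\mathbf I)-\Xi(q)$.

For "$\ge$", clip the entries of $G$ at $\pm a$ and rescale them to unit variance. Equalize the degrees by appending a column of ones to $G$ and padding each tensor with the new coordinate. This changes $U$ only by an isometry. In (4), restrict $h$ to the original coordinates, and note that padding multiplies each term of $\Xi(q)$ by a factor in $[0,1]$. Thus (4) holds with "$\ge$" for mixed degrees.

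Now let $a\to\infty$ along a sequence on which near-minimizers $q$ converge. By (3), the effect of clipping on the left side vanishes, and $J(\sqrt h\,g)\to\log\det(\mathbf I+h)$ for each $h$. Apply (2), whose supremum is infinite if $q$ has an eigenvalue equal to one. ∎

## IV. Main Results

### A. Lower Bounds for $E_{\min}(\mathcal D)$

**Theorem 1.** Let $L\ge2$ and $0<\rho<1$. For all $N$ and $D_1,\dots,D_L$,
$$
E_N(D_1,\dots,D_L)\ge N\left[\log\frac{\det\Sigma}{\prod_lD_l}-\frac{L-1}L\gamma\right].\tag{6}
$$
For every profile,
$$
E_{\min}(\mathcal D)\ge\int_0^\infty\left[\frac1L\,C(\mathcal D(N))+\frac{L-1}L\big(C(\mathcal D(N))-\gamma\big)_+\right]dN.\tag{7}
$$

*Proof.* Fix a code of energy $E$ and let $U=\sum_lU_l$. Put
$$
M_0=\tfrac1n\|U\|^2,\qquad M_S=\tfrac1n\operatorname{mmse}(U|S),\qquad g(N)=\tfrac Nn J(U/\sqrt N).
$$
Given $S$, the $U_l$ are independent. With $\bar U_l=\mathbb E[U_l|S]$, it follows that
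$$
nM_S=nE-\sum_l\|\bar U_l\|^2,\qquad n(M_0-M_S)=\Big\|\sum_l\bar U_l\Big\|^2\le L\sum_l\|\bar U_l\|^2 .
$$
Therefore
$$
E\ge\frac1LM_0+\frac{L-1}LM_S.\tag{8}
$$

Let $\bar X$ be $\sum_lX_l$ scaled to unit variance. Then $S/\sqrt{1-r}=\sqrt s\,\bar X+W'$ with $W'$ independent of $X$. For $U'=\sqrt s\,\bar X$ we have $J(U')-\operatorname{mmse}(U'|S)=n\gamma$. The energy bound on $J$ and Lemma 1 now give, respectively,
$$
g(N)\le M_0,\qquad g(N)\le N\gamma+M_S.\tag{9}
$$
The Gaussian maximum entropy bound gives $g(N)\ge N\log(\det\Sigma/\prod_lD_l)$ for a code with distortions $D_l$. Together with (8) and (9), this proves (6).

Next, let $D_N$ be the error covariance of $\mathbb E[X|Y]$, and let $q_N$ correspond to it. By I-MMSE,
$$
ng'(N)=J(U/\sqrt N)-\operatorname{mmse}(U/\sqrt N\,|\,Y).
$$
Apply Lemma 1 with $U/\sqrt N$ in the role of $U'$ and $X\Sigma^{-1/2}\sqrt h$ in the role of $U$. This yields $g'(N)\ge\log\det(\mathbf I+h)-\operatorname{tr}h(\mathbf I-q_N)$, so $g'(N)\ge C(D_N)$ by (2). Since $g\ge0$ and $C(D_N)$ is nonincreasing in $N$, (9) implies
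$$
M_0\ge\int_0^\infty C(D_N)\,dN,\qquad M_S\ge\int_0^\infty\big(C(D_N)-\gamma\big)_+dN .
$$
Suppose $D_N\preceq\mathcal D(N)+\epsilon\mathbf I$. Each ordered eigenvalue of $q_N$ is then at least $(\lambda-\frac\epsilon{1-\rho})_+$, where $\lambda$ is the corresponding eigenvalue for $\mathcal D(N)$. Combining this with (8) and letting $\epsilon\to0$ proves (7) by monotone convergence. ∎

### B. Polynomial Modulation

Let $\xi(t)=\sum_{p\ge1}\xi_pt^p$ with $\xi_p\ge0$ and $0<\xi(1)<\infty$. When $\xi$ is a polynomial, define
$$
T(x)=\big(\sqrt{\xi_p}\,n^{-(p-1)/2}x^{\otimes p}\big)_p,\qquad\text{so that}\quad\langle T(x),T(x')\rangle=n\,\xi(\langle x,x'\rangle/n).
$$
The idea of transmitting products of symbols goes back to Sourlas [14].

Write $X=G\Sigma^{1/2}$ and let $e_l$ be the columns of $\Sigma^{1/2}$. If every encoder sends $T(X_l)$, the received signal has the form of Section III-C, with tensors $\sqrt{\xi_p}\sum_le_l^{\otimes p}$ and
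$$
\Xi(q)=\sum_{l,l'}\xi(\Sigma_{ll'}-D_{ll'}).
$$
We use this formula for nonpolynomial $\xi$ too. At noise level $N$, the minimization in (5) becomes that of
$$
\Psi_N(D)=N\,C(D)-\sum_{l,l'}\xi(\Sigma_{ll'}-D_{ll'}),\qquad0\prec D\preceq\Sigma .
$$
Call $D$ *exchangeable* if it is invariant under permutations of the sources. Although $\Psi_N$ need not be convex, it suffices to consider such matrices. The argument adapts [13, Proposition 3.9].

**Lemma 3.** $\Psi_N$ has an exchangeable minimizer.

*Proof.* By scaling and uniform approximation, assume that $N=1$ and that $\xi$ is a polynomial. Add the observation $G\sqrt h+W'$, which consists of tensors of degree one. Let $\phi_n(h)$ be the resulting value of $J/n$. By Lemma 2, it converges to
$$
\phi(h)=\min_q\big[\Delta(q)+\Xi(\mathbf I)-\Xi(q)+\operatorname{tr}h(\mathbf I-q)\big].\tag{10}
$$
An observation with matrix $h+H$ is equivalent to two conditionally independent observations with matrices $h$ and $H$. Hence, for $H\succeq0$, the increment $\phi(h+H)-\phi(h)$ is nonincreasing in $h$.

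For $0\preceq H\preceq\mathbf I$ and $0<\eta<\theta$, apply this to the increment $\eta(\mathbf I-H)$:
$$
2\phi(\theta\mathbf I)-\phi(\theta\mathbf I+\eta H)-\phi(\theta\mathbf I-\eta H)\le2\phi(\theta\mathbf I)-\phi((\theta+\eta)\mathbf I)-\phi((\theta-\eta)\mathbf I).
$$
By concavity, the right side is $o(\eta)$ for almost every $\theta$. If $q$ and $q'$ both attain (10) at $h=\theta\mathbf I$, the left side is at least $\eta\operatorname{tr}H(q-q')$. Varying $H$ and interchanging $q,q'$ shows that $q=q'$. The minimizer is thus unique, and hence exchangeable. Let $\theta\to0$, using compactness of the sublevel sets of $\Delta$. ∎

In view of (9), we want $D_S=(1-\rho)\mathbf I$, the covariance of the sources given $S$, to minimize $\Psi_N$ at some noise level. We now express this as a scalar inequality.

An exchangeable $D$ has eigenvalue $(1-\rho)(1-x)$ on the all-ones vector and $(1-\rho)(1-y)$ on its orthogonal complement, where $-s\le x<1$ and $0\le y<1$. Direct substitution gives
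$$
C(D)=\gamma+rx+\delta(x)+(L-1)\delta(y).
$$
The entries of $\Sigma-D$ equal $\rho(1+u/s)$, with $u=x+(L-1)y$ on the diagonal and $u=x-y$ off it. Define
$$
N_\xi=\frac{L^2\rho\,\xi'(\rho)}{rs},\qquad\zeta(u)=\frac{L^2}{N_\xi}\,\xi\big(\rho(1+u/s)\big),\qquad b(u)=\zeta(u)-\zeta(0)-ru .
$$
Then $b(0)=b'(0)=0$. By Lemma 3, $D_S$ minimizes $\Psi_{N_\xi}$ if and only if
$$
\frac1L\,b\big(x+(L-1)y\big)+\frac{L-1}L\,b(x-y)\le\delta(x)+(L-1)\delta(y)\tag{11}
$$
for all $-s\le x<1$ and $0\le y<1$.

### C. Profiles Attaining the Integral Bound

Let $\mathcal D_\xi(N)$ be an exchangeable minimizer of $\Psi_N$, with ties resolved in any measurable way.

**Theorem 2.** Let $L\ge2$ and $0<\rho<1$. Let $\xi$ be as in Section IV-B, and suppose that $(1-t)\xi'(t)$ is nonincreasing on $(-1,1)$. Then (7) holds with equality for $\mathcal D_\xi$, and
$$
E_{\min}(\mathcal D_\xi)=L\,\xi(1).
$$

*Proof.* We first verify (11). For $t=\rho(1+u/s)$ we have $1-t=(1-\rho)(1-u/L)$ and $b'(u)=r[\xi'(t)/\xi'(\rho)-1]$. The hypothesis gives $b'(u)\le r\delta'(u/L)$ for $u\ge0$, and the reverse inequality for $u\le0$. Thus $b(u)\le L\delta(u/L)$. By convexity and $\delta(0)=0$, the left side of (11) is at most
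$$
\delta\Big(\frac{x+(L-1)y}L\Big)+(L-1)\,\delta\Big(\frac{x-y}L\Big)\le\delta(x)+\frac{L-1}L\big[\delta(y)+\delta(-y)\big].
$$
Since $\delta(-y)\le\delta(y)$ and $L\ge2$, (11) follows.

*Lower bound.* The function $g_\xi(N)=\Xi(\mathbf I)+\min\Psi_N$ is concave, with derivative $C(\mathcal D_\xi(N))$ almost everywhere. Continuity and monotonicity of $\Xi$ give
$$
g_\xi(0+)=0,\qquad g_\xi(\infty)=\Xi(\mathbf I)=L\xi(1)+L(L-1)\xi(\rho).
$$
By (11), $g_\xi(N_\xi)-N_\xi\gamma=L\xi(1)-L\xi(\rho)$. The integral in (7) is therefore at least
$$
\frac1Lg_\xi(\infty)+\frac{L-1}L\big[g_\xi(N_\xi)-N_\xi\gamma\big]=L\xi(1).
$$

*Upper bound.* Truncate $\xi$ at a large degree. Encoder $l$ sends $T(X_l)$ on shared coordinates and $\sqrt\epsilon\,X_l$ on private ones. The energy is at most $L\xi(1)+L\epsilon+o(1)$.

For small $Q$, the zero estimate meets the profile within $\epsilon\mathbf I$, because $\mathcal D_\xi(N)\to\Sigma$ as $N\to\infty$. For large $Q$, the private coordinates alone suffice. A compact interval of qualities remains. On it, the private coordinates provide an observation $G\sqrt h+W'$ with $h=\epsilon Q\Sigma\succeq\theta\mathbf I$ for a fixed $\theta>0$.

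Take a unit vector $v$, and define $\phi_n$ and $\phi$ as in (10) with $Q\Xi$ in place of $\Xi$. Let $q$ correspond to $\mathcal D_\xi(1/Q)$. By I-MMSE and by (10), respectively,
$$
\frac\theta n\operatorname{mmse}(Gv|Y)\le\phi_n(\theta vv^T)-\phi_n(0),\qquad
\phi(\theta vv^T)-\phi(0)\le\theta\,v^T(\mathbf I-q)v .
$$
By (3), the convergence in Lemma 2 is uniform in $Q$ and $v$ here. The truncation changes $\phi$ by a uniformly small amount. So the profile is met within $\epsilon\mathbf I$ once the degree, and then $n$, are large enough. ∎

These profiles satisfy
$$
\mathcal F(Q)=\Sigma^{-1}+Q\,\xi'\big[\Sigma-\mathcal F(Q)^{-1}\big],\tag{12}
$$
where $\xi'$ acts entrywise. Indeed, at a minimizer the matrix $q(\mathbf I-q)^{-1}-Q\nabla\Xi(q)$ is positive semidefinite and supported on $\ker q$. It must vanish because $\nabla\Xi(q)\succeq0$.

For example, take $\xi(t)=\kappa\alpha^{1/\kappa}\big(1-(1-t)^{1/\kappa}\big)$ with $\kappa>1$ and $\alpha>0$. This satisfies the hypothesis of Theorem 2. The quadratic term of $\Xi$ gives $g_\xi(N)\ge\xi_2\operatorname{tr}(\Sigma\mathcal D_\xi(N))$, so $\mathcal D_\xi\to0$ as $Q\to\infty$. The off-diagonal entries in (12) are then negligible relative to the diagonal ones, and each source has fidelity $1/(\mathcal D_\xi)_{ll}\sim\alpha Q^\kappa$. For $\kappa=2$, we obtain an asymptotically square-law profile whose minimum energy is exactly $2L\sqrt\alpha$.

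### D. Step Profiles and the Energy-Distortion Function

In this subsection we assume that
$$
L=2\ \text{ and }\ \rho\ge1/7,\qquad\text{or}\qquad\gamma\log\gamma\ge L.\tag{13}
$$
For each $L$, the second condition holds when $\rho$ is close enough to one. For $L=3$, $\rho\ge0.94$ suffices.

**Theorem 3.** Under (13), there are $D_0,c>0$, depending only on $L$ and $\rho$, with the following property. Let $N_0>0$ and $0<D_l\le D_0$ for all $l$. Let $\mathcal D$ be the inclined step profile with fidelity
$$
\mathcal F(Q)=\begin{cases}\Sigma^{-1},&N_0Q<1,\\ \operatorname{diag}(1/D_l)+c\,(N_0Q-1)\mathbf I,&N_0Q\ge1.\end{cases}
$$
Then
$$
E_{\min}(\mathcal D)=E_{N_0}(D_1,\dots,D_L)=N_0\left[\log\frac{\det\Sigma}{\prod_lD_l}-\frac{L-1}L\gamma\right].\tag{14}
$$

For $L=2$, this is (1). Attaining it requires both inequalities in (9) to be tight at the same noise level, which leads to the following polynomial.

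Let $P^*$ take each integer value $p\ge2$ with probability $r^p/(p\gamma)$. Its mean is $\mu=rs/\gamma$, which increases with $r$. Let $P$ have the same mean and take values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Set
$$
\xi(t)=\frac\gamma{L^2}\,\mathbb E(t/\rho)^P.\tag{15}
$$
Then $N_\xi=1$, and
$$
L^2\xi(\rho)=\gamma,\qquad\xi'(\rho)=\frac{\rho}{(1-\rho)(1+(L-1)\rho)}=-(\Sigma^{-1})_{12}.\tag{16}
$$

**Lemma 4.** Under (13), the polynomial (15) satisfies $\Xi(q)\le\Delta(q)$ for all $0\preceq q\prec\mathbf I$.

*Proof.* Since $\Psi_1(D_S)=0$, it suffices to prove (11). Here $\zeta(u)=\gamma\,\mathbb E(1+u/s)^P$. Among integer-valued variables of mean $\mu$, $P$ minimizes the expectation of every convex function. Hence
$$
\gamma\,\mathbb Ew^P\le\gamma\,\mathbb Ew^{P^*}=\delta(rw),\qquad0\le w<1/r.\tag{17}
$$
Because $\delta(r(1+u/s))=\gamma+ru+\delta(u)$, we obtain $b\le\delta$ on $[-s,1)$. In particular, $b''(0)\le1$.

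*Case 1: $\gamma\log\gamma\ge L$.* On $[-s-1,L]$ we have $|1+u/s|\le e^{L/s}$. Using $P-1\le\mu$,
$$
b''(u)\le\gamma\,\frac{\mu^2}{s^2}\,e^{L\mu/s}\le\frac{e^{L/\gamma}}\gamma\le1 .
$$
Taylor expansion about $x$ bounds the left side of (11) by $b(x)+(L-1)y^2/2$, which suffices.

*Case 2: $L=2$, $\rho\ge1/7$ and $\mu\le3$.* Now $s\ge1/3$ and $b(u)=c_2u^2+c_3u^3$ with $c_2,c_3\ge0$. Since $P,P^*\ge2$, the functions $b$ and $\delta$ agree to first order at $-s$. So $c_2+c_3u$ is the tangent at $-s$ to the convex function
$$
\frac{\delta(u)}{u^2}=\int_0^1\frac{t\,dt}{1-tu}.
$$
Both coefficients therefore decrease with $s$. Evaluating them at $s=1/3$ gives $c_2<0.483$ and $c_3<0.216$. A discriminant check then shows that
$$
c_2u^2+2c_3u^3\le\frac{u^2}2+\frac{u^3}3+\frac{u^4}4\le\delta(u),\qquad0\le u<1.\tag{18}
$$
The left side of (11) equals $c_2(x^2+y^2)+c_3(x^3+3xy^2)$. For $x\le0$, it is at most $b(x)+y^2/2$. For $x\ge0$, use $3xy^2\le x^3+2y^3$ and (18).

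*Case 3: $L=2$ and $\mu>3$.* Since $\mu<3$ at $r=0.6$, we have $r>0.6$ and $s>1.5$. Let $f_j=\mathbb E[P(P-1)\cdots(P-j+1)]$. We claim that $f_{j+1}\le sf_j$ for $j\ge2$.

- If $r\ge0.7$, then $\gamma\ge r^2$. So $\mu\le1+s$ and $P-2\le s$.
- If $r<0.7$, then $\mu<3.25$. So $P\in\{3,4\}$, $f_3/f_2<1.4$ and $f_4\le f_3$.

Consequently, $0\le b^{(j)}(0)=\gamma s^{-j}f_j\le b''(0)\le1$ for all $j\ge2$.

For $x\ge0$, Clarkson's inequality and $2^{j-2}\le(j-1)!$ bound the left side of (11) by
$$
\sum_{j\ge2}\frac{(x+y)^j+|x-y|^j}{2\,j!}\le\sum_{j\ge2}\frac{2^{j-2}}{j!}(x^j+y^j)\le\delta(x)+\delta(y).
$$
For $x<0$ and $x-y\ge-s$, the inequality $b\le\delta$ bounds it by
$$
\delta(x)-\frac12\log\Big(1-\frac{y^2}{(1-x)^2}\Big)\le\delta(x)-\frac12\log(1-y^2)\le\delta(x)+\delta(y).
$$
Finally, if $x-y<-s$, then $|1+(x\pm y)/s|\le2y/s$. By (17), $\zeta(x\pm y)\le\delta(2(1-r)y)\le\delta(y)\le C(D)$. This gives $\Psi_1(D)\ge0$ directly. ∎

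*Proof of Theorem 3.* Clearly $E_{\min}(\mathcal D)\ge E_{N_0}(D_1,\dots,D_L)$. By (6), it remains to achieve the profile with the energy in (14). By scaling, take $N_0=1$. Steps 1–4 use Gaussian test channels, and Step 5 replaces them by quantizers. All mutual informations are evaluated at $N=1$.

*Step 1: the signal.* Let $V_l=X_l+\sigma Z_l$, where the $Z_l$ are independent standard Gaussian vectors and $\sigma>0$ is small. With $T$ built from (15) and $T'$ its Jacobian, encoder $l$ sends
$$
U_l=T(V_l)+T'(V_l)(X_l-V_l).\tag{19}
$$
Enlarge $G$ to $2L$ columns, so that $X_l=Ge_l$ and $Z_l=Gz_l$, where the $z_l$ are the new coordinate vectors. The sum $U=\sum_lU_l$ has tensors $\sqrt{\xi_p}\sum_l(e_l^{\otimes p}+\omega_{p,l})$, with
$$
\omega_{p,l}=-\sum_{K\subseteq\{1,\dots,p\},\ |K|\ge2}(|K|-1)\,\sigma^{|K|}\,w_{l,K}.
$$
Here $w_{l,K}$ has the factor $z_l$ in the positions in $K$ and $e_l$ elsewhere. The terms with exactly one factor $z_l$ have cancelled. Let $\Xi_\sigma$ be the function associated with these tensors in Section III-C.

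*Step 2: the information delivered.* Let $0\preceq q\prec\mathbf I_{2L}$ have source block $q_0$. Put
$$
\beta=\operatorname{tr}q^2-\operatorname{tr}q_0^2\ \ge\ \sum_l|qz_l|^2,\qquad\nu_p=\sum_{j\ge2}\binom pj(j-1)\sigma^j .
$$
Then $|\omega_{p,l}|\le\nu_p$ and $|q^{\otimes p}\omega_{p,l}|\le\nu_p|qz_l|^2$, so
$$
\Xi_\sigma(q)\le\Xi(q_0)+\beta L\sum_p\xi_p\nu_p(2+\nu_p).
$$
Eigenvalue interlacing gives $\operatorname{tr}q^p\ge\operatorname{tr}q_0^p$, and hence $\Delta(q)\ge\Delta(q_0)+\beta/2$. Fix $\sigma$ small enough that
$$
L\sum_p\xi_p\nu_p(2+\nu_p)\le\frac12,\qquad\log\Big(1+\frac{1-\rho}{\sigma^2}\Big)>\Xi_\sigma(\mathbf I).\tag{20}
$$
Lemma 4 then gives $\Xi_\sigma\le\Delta$. The minimum in (5) is therefore attained at $q=0$, and $J(U)=\|U\|^2+o(n)$.

For $l\ne l'$, we have $\langle e_l^{\otimes p}+\omega_{p,l},\,e_{l'}^{\otimes p}+\omega_{p,l'}\rangle=\rho^p$. By the first identity in (16),
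$$
J(U)=\sum_l\|U_l\|^2+n\,\frac{L-1}L\gamma+o(n).\tag{21}
$$

*Step 3: the distortion.* Define
$$
\frac1{D_0}=(\Sigma^{-1})_{11}+\frac1{\sigma^2}+\xi'(1+\sigma^2),\qquad c=\xi'(1)-\xi'(\rho)>0 .
$$
Let $\tilde V_l$ consist of $V_l$ and a second description $\sqrt{1/D_l-1/D_0}\,X_l+Z_l'$, with fresh standard Gaussian noise.

Given $\tilde V=(\tilde V_l)_l$, the signal (19) is affine in $X$. The law of $X$ given $(\tilde V,Y)$ is thus Gaussian. The channel contributes to block $(l,l')$ of its precision matrix the term
$$
Q\,T'(V_l)^TT'(V_{l'})=Q\,\xi'(t_{ll'})\mathbf I_n+\frac Qn\,\xi''(t_{ll'})V_{l'}V_l^T,\qquad t_{ll'}=\frac{\langle V_l,V_{l'}\rangle}n .
$$
Up to a perturbation of rank at most $L^2$, the precision matrix is therefore $F_n\otimes\mathbf I_n$ for an $L\times L$ matrix $F_n$. By the second identity in (16), the limiting off-diagonal contribution at $Q=1$ cancels that of $\Sigma^{-1}$. Hence, in probability,
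$$
F_n\to\operatorname{diag}(1/D_l)+(Q-1)A,\qquad A=\xi'[\Sigma+\sigma^2\mathbf I]\succeq c\,\mathbf I .
$$
Both the precision matrix and $F_n\otimes\mathbf I_n$ dominate $\sigma^{-2}\mathbf I$. Their inverses are thus bounded and differ by a matrix of bounded rank. It follows that the error covariance converges to a matrix $\preceq\mathcal F(Q)^{-1}$ for each $Q\ge1$.

Applying the inequalities of Hadamard and Jensen to the precision matrix at $Q=1$ also gives
$$
2I(X;\tilde V,Y)\le n\log\frac{\det\Sigma}{\prod_lD_l}+o(n).\tag{22}
$$

*Step 4: the digital rates.* Put
$$
R_l=I(X_l;\tilde V_l)-I(\tilde V_l;Y,\tilde V_{<l})=I(X;\tilde V_l|\tilde V_{<l})-I(\tilde V_l;Y|\tilde V_{<l}).
$$
The last expression is at least $\frac n2\log(1+\frac{1-\rho}{\sigma^2})-\frac12\|U\|^2$. By (20), $R_l>0$ for large $n$. The chain rule gives
$$
2\sum_lR_l=2I(X;\tilde V)-2I(\tilde V;Y)=2I(X;\tilde V,Y)-J(U).
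$$
By (21) and (22),
$$
\frac1n\sum_l\big(\|U_l\|^2+2R_l\big)\le\log\frac{\det\Sigma}{\prod_lD_l}-\frac{L-1}L\gamma+o(1).\tag{23}
$$

*Step 5: the code.* We attain the left side of (23) by hybrid coding [7], [15] with likelihood encoders [16]. Fix $n$, treat each block of length $n$ as one letter, and code over $M\to\infty$ letters.

Encoder $l$ has $\lceil e^{M(I(X_l;\tilde V_l)+\epsilon)}\rceil$ independent codewords, drawn letterwise from the law of $\tilde V_l$. Each codeword gets a uniform bin label of rate $R_l+3\epsilon$. The encoder selects a codeword with probability proportional to the likelihood of its source sequence and sends (19) letter by letter. It also sends the bin label by orthogonal signaling on private coordinates, with energy $2M(R_l+4\epsilon)$. The label is decoded reliably for $N\le1$.

The soft-covering lemma [17] states that a random codebook of rate above the mutual information reproduces the i.i.d. output law in expected total variation. Apply it to each encoder, noting that the encoders act independently given $X$. Up to vanishing total variation, we may then assume that the selected codewords come from the test channels and that all other codewords are independent of them and of $X$.

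For $N\le1$, the receiver adds noise to a copy of $Y$ to reach variance one, and decodes the codewords in order. In bin $l$, it seeks the codeword whose information density with $(Y,\tilde V_{<l})$ exceeds $M(I(\tilde V_l;Y,\tilde V_{<l})-\epsilon)$. The true codeword passes with probability tending to one. The expected number of false codewords that pass is $O(e^{-M\epsilon})$. The receiver then applies the estimator of Step 3 to the original $Y$.

On any finite grid of noise levels in $(0,1]$, the empirical energies and error covariances converge in probability to their values for one letter. Let an encoder send zero if it would exceed its limiting energy by more than $\epsilon$. Let the decoder output zero if its estimate has squared norm above $2LMn$. The normalized errors are then uniformly integrable, so the bounds also hold in expectation for a suitable fixed choice of the codebooks and encoder randomness.

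Finally, replace each decoder by the conditional mean, whose error covariance is monotone in $N$. The profile is continuous on $(0,1]$ and tends to zero with $N$, so a fine enough finite grid covers all $N\le1$. For $N>1$, the zero estimate meets the profile. Letting $\epsilon\to0$ and $n\to\infty$ proves (14). ∎

We have not optimized $D_0$. For $L=2$ and $\rho=1/2$, the choice $\sigma^2=0.03$ satisfies (20) and gives $D_0>0.026$.

Table I compares (1) with the earlier approaches. The exact saving is unbounded as $\rho\to1$, whereas the saving from an uncoded layer stays below $0.2$.

**TABLE I.** Energy saving for $L=2$, in units of $N$. The exact values hold for all $D_1,D_2\le D_0$. The other rows are the limits from Section III-A.

| $\rho$ | 0.2 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Uncoded layer and digital coding | 0.016 | 0.072 | 0.168 | 0.191 |
| **Exact value (Theorem 3)** | **0.036** | **0.216** | **0.999** | **2.149** |
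| Cut-set converse | 0.041 | 0.288 | 1.661 | 3.917 |
| Converse by conditioning on $S$ | 0.203 | 0.549 | 1.472 | 2.647 |

## V. Conclusions and Future Work

For equicorrelated Gaussian sources, we solved the multiple access problem proposed in [2] for two families of profiles. Under (13) and for distortions up to $D_0$, the second family also gives the exact energy-distortion function.

Several cases remain open. Theorem 3 does not cover large distortions or correlations outside (13), and we do not claim that (6) is tight there. Theorem 2 constrains the whole error covariance, and its square-law member follows that law only asymptotically. It therefore does not determine the energy needed for the individual fidelities $1+\alpha Q^2$. Separate energy constraints for the transmitters and general source covariances are natural next questions.
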